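\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{exam*}{Example}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}

\title{\Large\bfseries The Limits of Delegation without Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal with no prior over an interval of states relies on an informed agent with a constant bias. Under quadratic loss, a lottery over delegation sets is known to minimize worst-case regret among all stochastic mechanisms. We determine how far this result extends when the parties share another loss function and the bias is smaller than the range of states. Among real-analytic losses with positive second derivative, random delegation is optimal if and only if the loss is quadratic, linear plus exponential, or a sum of two exponentials. For these losses we solve the problem explicitly. For every other loss in the class, and for every power loss $|x|^p$ with $p>1$ and $p\neq2$, stochastic mechanisms do strictly better at every such bias. When the bias is below half the range of states, the ratio of the two minimax regrets grows like $2^p$, up to a factor linear in $p$.
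\end{abstract}

\section{Introduction}

An organization can use a manager's information in two ways. It can hand him a set of permitted decisions and let him choose, or it can ask for a report and commit to a possibly random response. The first arrangement is easier to run. The second is more general, since it can make a desirable decision available only together with the risk of an undesirable one. Whether this generality has any value determines whether a theory of delegation is also a theory of optimal organization.

\citet{he2026} give a strong answer for a principal who has no prior and minimizes worst-case regret. With quadratic loss and a constant bias, she can do no better than to draw a delegation set at random. Each set consists of a default action and, possibly, a higher interval separated from it by a gap. Their argument reduces every lottery to a mean and a variance. It leaves open whether the conclusion comes from the robust objective and the parties' common loss function, or from the quadratic form of that function.

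We keep their baseline model and change only the loss function. The state $\theta$ lies in $[0,1]$ and the bias is $b\in(0,1)$. Action $a$ costs the principal $\ell(a-\theta)$ and the agent $\ell(a-\theta-b)$. We compare the minimax regret $V_D$ of random delegation with the minimax regret $V^*$ of all stochastic mechanisms.

Our main result is a complete classification of real-analytic losses with $\ell''>0$. The equality $V_D=V^*$ holds exactly for a family with two shape parameters, consisting of quadratic, linear-plus-exponential (LINEX), and two-exponential losses. Within this family, a default, a gap, and a random interval remain optimal, and one scalar equation determines the value. Outside it, $V_D>V^*$ for \emph{every} $b\in(0,1)$. In particular, adding $\varepsilon x^4$ to the quadratic loss overturns the optimality of random delegation for every $\varepsilon>0$.

The reason is that a lottery affects local incentives through two numbers: the agent's expected loss and the derivative of that loss in his type. The principal's regret is a third number. For the exceptional losses, the first two determine the third. For the others, the principal would like to reweight a lottery so that only her regret changes. The robust objective gives her room to do so. If random delegation were optimal, it would have to equalize regret across an interval of states. Equalization requires infinitely many actions and gives the agent strict incentives, and these two features make a small reweighting feasible.

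Finally, we measure the cost of delegating under power losses $|x|^p$, $p>1$. Random delegation is optimal only for $p=2$. As the bias vanishes, $V_D/V^*$ converges to a constant that we characterize. For quartic loss it is $1+2/\sqrt3\approx2.15$. For fixed $b<1/2$, the ratio lies between a constant multiple of $2^p/p$ and $2^p$. Thus the quadratic result does not extend to convex losses even as a constant-factor approximation.

\paragraph{Related Literature.} The closest papers are \citet{he2026} and its precursor \citet{mcgovern2026}. They allow the bias to depend on the state but keep losses quadratic. So does \citet{jia2026} in obtaining random caps under a constant bias and a known mean. Our positive result adapts three ideas from \citet{he2026}: the comparison between the principal at the top state and the agent who shares her ideal action, the delay equation for the floor, and the coupling of floor and ceiling together with its mass bound. Our negative result needs a different method, because we have no candidate saddle point outside the exceptional family.

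In the Bayesian model of \citet{holmstrom1984}, \citet{kovac2009} give conditions under which deterministic mechanisms are optimal with quadratic payoffs. For particular priors and preferences, stochastic mechanisms are known to do strictly better \citep{alonso2008,kovac2009,kartik2021,kleiner2026}. Our comparison involves no prior and gives both parties the same loss function, and the condition we obtain is necessary as well as sufficient.

The exceptional functional forms are familiar in decision theory. They appear in the classification by \citet{bell1988} of \emph{one-switch} utilities, under which the ranking of two gambles changes at most once as wealth varies. \citet{kartik2024} characterize single crossing over lotteries for general preferences. Those papers impose a condition on all pairs of lotteries. Here the same forms follow from the equality of two minimax values at a single bias.

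\paragraph{Organization.} Section~\ref{sec:model} describes the model. Section~\ref{sec:bounds} gives elementary bounds and an example. Section~\ref{sec:main} presents the classification, and Section~\ref{sec:power} treats power losses. Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Model}\label{sec:model}

\paragraph{Environment.} The agent observes $\theta\in[0,1]$, the action is $a\in\R$, and there are no transfers. The bias $b\in(0,1)$ is known. We index the agent by his ideal action, or \emph{type}, $t=\theta+b\in T=[b,1+b]$. For a lottery $\nu$ over actions, or a signed measure, write
\[
L(\nu,y)=\int\ell(a-y)\,d\nu(a).
\]
The agent's loss is $L(\nu,t)$ and the principal's regret is $L(\nu,t-b)$.

Except in Section~\ref{sec:bounds}, the loss $\ell:\R\to[0,\infty)$ is continuously differentiable and strictly convex, with $\ell(0)=0$. It need not be symmetric. We call $\ell$ \emph{regular} if it is also real analytic on $\R$ and $\ell''>0$ everywhere. Strict convexity gives single crossing over actions:
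\begin{equation}\label{eq:sc}
y\mapsto\ell(a'-y)-\ell(a-y)\quad\text{is strictly decreasing whenever }a<a'.
\end{equation}

\paragraph{Delegation.} A random delegation rule $\Psi$ is a Borel distribution over nonempty compact sets $D\subset\R$, endowed with the Hausdorff metric. After seeing $D$, type $t$ chooses his lowest best response $a_D(t)$. By \eqref{eq:sc}, every best response of a lower type is weakly below every best response of a higher type. Moreover, anyone with ideal action $y\le t$ prefers a best response of type $t$ to each higher action in $D$, strictly if $y<t$. Ties are therefore broken in the principal's favor.

\paragraph{Robust Design.} A mechanism is a Borel kernel $s\mapsto M_s$ from $T$ to lotteries with $L(M_s,y)<\infty$ for all $y$. It is incentive compatible if $L(M_t,t)\le L(M_s,t)$ for all $s,t\in T$. Write $w(t)=L(M_t,t)$ and $R(M,t)=L(M_t,t-b)$. The two values are
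\[
V_D=\inf_\Psi\sup_{t\in T}\E_\Psi\,\ell\bigl(a_D(t)-t+b\bigr),
\qquad
V^*=\inf_M\sup_{t\in T}R(M,t),
\]
where $M$ ranges over incentive-compatible mechanisms. There is an optimal delegation rule with uniformly bounded sets (Lemma~\ref{lem:exist}). It induces such a mechanism, so $V^*\le V_D$.

As \citet{he2026} observe, type $1$ ranks lotteries as the principal does at the top state. Hence
\begin{equation}\label{eq:top}
w(1)\le L(M_{1+b},1)=R(M,1+b).
\end{equation}
Adding $R(M,1)$ to both sides yields
\begin{equation}\label{eq:positive}
2V^*\ge\min_x\,[\ell(x)+\ell(x+b)]>0.
\end{equation}

\section{Random Delegation and Its Limitation}\label{sec:bounds}

We start with symmetric losses, dropping smoothness and strict convexity for this section.

\begin{prop}\label{prop:bounds}
If $\ell\ge0$ is even, convex, and zero only at the origin, then
\[
\ell(b/2)\le V^*\le V_D\le\ell(b)
\qquad\text{and}\qquad V_D\ge(1-2b)\,\ell(b).
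\]
\end{prop}

With a small bias, random delegation improves little on full discretion, whose regret is $\ell(b)$. A gap in the delegation set pushes some types down, but it pushes equally many up. A mechanism is not bound by this symmetry.

\begin{exam*}
Let $\ell(x)=|x|$. After report $s$, toss a fair coin between the actions $s-b$ and $s$. Type $t$ loses $(|s-b-t|+|s-t|)/2\ge b/2$, with equality at $s=t$. The mechanism is therefore incentive compatible, and its regret is $b/2$ in every state. Proposition~\ref{prop:bounds} gives $V^*=b/2$ and $V_D/V^*\to2$ as $b\to0$.
\end{exam*}

The example relies on a kink and on a small bias. The next section shows that the failure of delegation requires neither.

\section{When Random Delegation Is Optimal}\label{sec:main}

\begin{defn}
A loss is \emph{one-switch} if, up to a positive multiple,
\[
\ell'(x)=x\qquad\text{or}\qquad
\ell'(x)=\frac{e^{r_1x}-e^{r_2x}}{r_1-r_2},\quad r_1\ge0\ge r_2,\ r_1\ne r_2.
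\]
In the first case we set $r_1=r_2=0$.
\end{defn}

The name follows \citet{bell1988}. Examples are $x^2$, $e^x-1-x$, and $\cosh x-1$. Up to scale, the only symmetric members are $x^2$ and $\cosh(rx)-1$.

\begin{thm}\label{thm:main}
Let $\ell$ be regular.
\begin{enumerate}[label=(\roman*)]
\item If $\ell$ is one-switch, then $V_D=V^*$ for every $b\in(0,1)$.
\item Otherwise, $V_D>V^*$ for every $b\in(0,1)$.
\end{enumerate}
\end{thm}

Part (ii) covers, for instance, $x^2+\varepsilon x^4$, $\sqrt{1+x^2}-1$, and $\log\cosh x$. The improvement can be achieved with bounded actions and survives when the agent breaks ties against the principal. The rest of this section explains the two parts in turn.

\subsection{One-Switch Losses}

Normalize $\ell''(0)=1$, and let $\alpha=r_1+r_2$ and $\beta=-r_1r_2\ge0$. A one-switch loss solves $\ell''=1+\alpha\ell'+\beta\ell$. Consequently,
\begin{equation}\label{eq:add}
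\ell(x+y)=\ell(y)+\bigl(1+\beta\ell(y)\bigr)\ell(x)+\ell'(y)\ell'(x),
\end{equation}
because both sides solve this differential equation in $x$ with the same value and slope at $x=0$. Define
\[
A=1+\beta\ell(b),\qquad B=\ell'(b),\qquad k=A/B,\qquad \Gamma=e^{k(1-b)}.
\]
Combining \eqref{eq:add} with the envelope condition expresses regret through the agent's loss alone:
\begin{equation}\label{eq:regret}
R(M,t)=\ell(b)+Aw(t)-Bw'(t)\quad\text{for almost every }t.
\end{equation}
To keep regret low, the principal must let the agent's loss grow with his type. Inequality \eqref{eq:top} limits that growth.

\begin{prop}[Optimal rule]\label{prop:suff}
Let $\ell$ be one-switch with $\ell''(0)=1$. Then $V_D=V^*=\ell(a_0)$, where $a_0$ is the unique solution in $(0,b)$ of
\begin{equation}\label{eq:a0}
\ell(a_0)=\Gamma\,\ell(a_0-b)+\frac{\Gamma-1}{A}\bigl(\ell(b)-\ell(a_0)\bigr).
\end{equation}
The value is attained by a rule supported on sets $\{a_0\}$ and $\{a_0\}\cup[\underline a,\bar a]$ with $\underline a\ge a_1$, where $a_1>b$ solves $\ell(a_1-b)=\ell(a_0-b)$.
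\end{prop}

For quadratic loss, \eqref{eq:a0} gives $a_0=b(1-\frac12e^{1-1/b})$ and $a_1=2b-a_0$, as in Theorem~1 of \citet{he2026}.

\subsection{All Other Losses}

For the converse, we show that the equality of values forces an identity of the form \eqref{eq:add} at $y=b$.

\begin{prop}[Necessary identity]\label{prop:nec}
If $\ell$ is regular and $V_D=V^*$ at some $b\in(0,1)$, then there are constants $c_0,c_1,c_2$ such that
\begin{equation}\label{eq:id}
\ell(x+b)=c_0+c_1\ell(x)+c_2\ell'(x)\qquad\text{for all }x\in\R.
\end{equation}
\end{prop}

The difficulty is that lowering regret in some states need not lower its maximum. We therefore pass to a minimal compact set of types on which regret cannot be pushed uniformly below $V_D$. By minimality, no mechanism can improve on the guarantee at one of these types while preserving it at the others.

The proof then has three steps. First, the minimal set contains an interval. Second, regret is constant on that interval, which forces the mean action to rise and the induced lotteries to share infinitely many actions on some subinterval. Third, unless \eqref{eq:id} holds, the probabilities of those actions can be changed to reduce regret while preserving the agent's loss and its slope. The resulting temptation to misreport is of second order, and the rising mean provides enough slack to absorb it.

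Equation \eqref{eq:id} is a linear equation with a shifted argument and has oscillating solutions as well. Convexity excludes them.

\begin{prop}[Rigidity]\label{prop:rigid}
A regular loss that satisfies \eqref{eq:id} for one $b>0$ is one-switch.
\end{prop}

Propositions~\ref{prop:suff}--\ref{prop:rigid} together prove Theorem~\ref{thm:main}.

\begin{rmk}[Analyticity]
The theorem fails if analyticity is weakened to infinite differentiability. Take a smooth loss with $\ell''=1$ on $[-2,2]$ and $1\le\ell''\le2$ elsewhere. The optimal quadratic rule involves only arguments in $[-2,2]$, so its regret is unchanged. Also $\ell(x+b)\ge\ell(x)+b\ell'(x)+b^2/2$, so the quadratic version of \eqref{eq:regret} holds with ``$\ge$''. This suffices for the lower bound in Appendix~\ref{app:suff}. Hence $V_D=V^*$.
\end{rmk}

\section{Extension to Power Losses}\label{sec:power}

Power losses other than the quadratic are not regular, but the argument extends to them. Their homogeneity also lets us quantify the cost of delegation. For $\ell(x)=|x|^p$, define
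\[
\gamma_p=\inf\bigl\{\E|X+1|^p:\ X\text{ finitely supported},\ \E\,\ell'(X)=0\bigr\}.
\]

\begin{thm}\label{thm:power}
Let $\ell(x)=|x|^p$ with $p>1$.
\begin{enumerate}[label=(\roman*)]
\item For each $b\in(0,1)$, $V_D=V^*$ if and only if $p=2$.
\item As $b\to0$, $V_D/V^*\to1/\gamma_p$. Moreover, $\gamma_p<1$ for $p\ne2$, and $\gamma_4=2\sqrt3-3$.
\item For each $b\in(0,1/2)$,
\[
\frac{1-2b}{1+2ep}\,2^p\le\frac{V_D}{V^*}\le2^p.
\]
\end{enumerate}
\end{thm}

The mechanisms behind (ii) and (iii) add the same noise $bX$ to every report. In (iii), with $p$ large, the action is almost always halfway between the two ideal actions and occasionally far above both. The rare overshoot deters exaggeration. Since the principal's ideal action is close to the agent's relative to the size of the overshoot, it costs her only a bounded multiple of what it costs him.

Part (iii) also shows that the bounds $\ell(b/2)$ and $\ell(b)$ in Proposition~\ref{prop:bounds} are simultaneously sharp in the following sense. Measure a guarantee $V$ by the sure error $x>0$ with $\ell(x)=V$. For even convex losses, delegation at most doubles this error. For any fixed $b<1/2$, no smaller factor works, because $(V_D/V^*)^{1/p}\to2$ as $p\to\infty$.

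\section{Conclusion}\label{sec:conclusion}

With a constant bias and a common regular loss, random delegation is minimax optimal exactly when the loss is one-switch. The default, gap, and random interval of the quadratic model carry over to that family. For any other regular loss, the hedging that makes random delegation attractive also creates room for a better mechanism, and power losses show that the gain from such mechanisms can be arbitrarily large. We have not characterized the best delegation rule or the best mechanism outside the one-switch family.

\appendix

\section{Appendix: Existence and Elementary Bounds}

\begin{lem}\label{lem:exist}
There is an optimal random delegation rule whose sets lie in a common bounded interval.
\end{lem}

\begin{proof}
Choose $C_1\ge1$ so that, in every state, the principal prefers $1/2$ to each action outside $[-C_1,C_1]$. Choose $C_2>C_1$ so that every type strictly prefers each action in $[-C_1,C_1]$ to each action outside $[-C_2,C_2]$. Replace $D$ by $\{1/2\}$ if it misses $[-C_1,C_1]$, and by $D\cap[-C_2,C_2]$ otherwise. Regret rises in no state.

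The distributions over nonempty compact subsets of $[-C_2,C_2]$ form a weakly compact set. If $D_n\to D$, limit points of $a_{D_n}(t)$ are best responses in $D$. Since ties favor the principal, regret at each $t$ is lower semicontinuous in $D$. Worst-case regret is thus lower semicontinuous in $\Psi$ and attains its minimum. This argument also applies to the losses in Section~\ref{sec:bounds}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounds}]
For even convex $\ell$, the minimum in \eqref{eq:positive} is $2\ell(b/2)$. The set $D=T$ has regret $\ell(b)$. This proves the chain of inequalities.

For the last bound, fix $D$ and let $x(t)=a_D(t)-t$. It suffices to show $\int_T\ell(x(t)+b)\,dt\ge(1-2b)\ell(b)$. If $D$ lies above $1+b$, then $x>0$ and this is immediate. Otherwise, let $z$ be the largest element of $D$ not exceeding $1+b$. A type $t\ge z+2b$ has $x(t)\le-2b$ or $x(t)>0$, so regret there is at least $\ell(b)$. If $z>b$, then $\frac{d}{dt}\operatorname{dist}(t,D)^2=-2x(t)$ almost everywhere gives
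\[
\int_b^zx(t)\,dt=\tfrac12\operatorname{dist}(b,D)^2\ge0.
\]
By Jensen's inequality, average regret on $[b,z]$ is at least $\ell(b)$. The remaining types have measure at most $2b$.
\end{proof}

\section{Appendix: The Optimal Rule for One-Switch Losses}\label{app:suff}

The left side of \eqref{eq:a0} minus the right side is strictly increasing in $a_0\in[0,b]$, negative at $0$, and positive at $b$. Thus $a_0$ is well defined. In this appendix, put $V=\ell(a_0)$.

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:suff}: $V^*\ge V$]
Let $M$ be incentive compatible with worst-case regret $v$. We may assume $v<\ell(b)$. Put $z(t)=\int\ell'(a-t)\,dM_t(a)$. By \eqref{eq:add}, this integral is finite and $R(M,t)=\ell(b)+Aw(t)+Bz(t)$. Since $0\le w(t)\le L(M_b,t)$, both $w$ and $z$ are bounded. Again by \eqref{eq:add},
\[
L(M_s,t)=\ell(s-t)+\bigl(1+\beta\ell(s-t)\bigr)w(s)+\ell'(s-t)z(s),
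\]
which is Lipschitz in $t\in T$ uniformly in $s$. Hence $w(t)=\min_sL(M_s,t)$ is Lipschitz, and $w'=-z$ at interior points of differentiability. This proves \eqref{eq:regret}, so $Bw'\ge Aw+\ell(b)-v$ almost everywhere.

Let $a\in[0,b)$ satisfy $\ell(a)=v$. Because $L(M_b,0)\le v$, Jensen's inequality shows that the mean of $M_b$ is at most $a$. A second application gives $w(b)\ge\ell(a-b)$. Integrating the differential inequality over $[b,1]$ and using \eqref{eq:top},
\[
\ell(a)\ge w(1)\ge\Gamma\,\ell(a-b)+\frac{\Gamma-1}{A}\bigl(\ell(b)-\ell(a)\bigr).
\]
Thus $a\ge a_0$ and $v\ge V$.
\end{proof}

\subsection{Construction of the rule}

\begin{proof}[Proof of Proposition~\ref{prop:suff}: $V_D\le V$]
\emph{The target.} Let $w^*$ solve
\[
Bw^{*\prime}=Aw^*+\ell(b)-V,\qquad w^*(b)=\ell(a_0-b).
\]
On $[b,1]$ we have $w^{*\prime}>0$ and $w^{*\prime\prime}=kw^{*\prime}$. Equation \eqref{eq:a0} gives $w^*(1)=V$. Equation \eqref{eq:add} at $(a_0-b,b)$ gives $w^{*\prime}(b)=-\ell'(a_0-b)$.

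Define $\cQ f=1+\beta f-\alpha f'-f''$, which vanishes on every function $t\mapsto\ell(a-t)$, and put
\[
\lambda=\cQ w^*=1+\beta w^*-(\alpha+k)w^{*\prime}.
\]
We claim that $\lambda$ is strictly decreasing and positive on $[b,1]$. The functions $1+\beta\ell$ and $\ell'$ solve $f''=\alpha f'+\beta f$, and their Wronskian is $e^{\alpha x}$. At $x=b$ this reads $A^2+\alpha AB-\beta B^2=e^{\alpha b}$. Hence $\lambda'=-(k^2+\alpha k-\beta)w^{*\prime}<0$.

For positivity, let $P(y)=\ell(y)+(1+\beta\ell(y))V-\ell'(y)w^{*\prime}(1)$. Then $P(0)=P(b)=V$, $P'(b)=B\lambda(1)$, and $P''=1+\alpha P'+\beta P$. Wherever $P\ge0$ and $P'=0$, we have $P''>0$. No maximizer of $P$ on $[0,b]$ is therefore a critical point. So $b$ is a maximizer and $P'(b)>0$, proving the claim.

\emph{Endpoint distributions.} For $s\in[b,1]$, let $\phi(s)>s$ solve $\ell(\phi(s)-s)=\ell(a_0-s)$. This is the floor at which type $s$ switches away from the default. The function $\phi(s)-s$ is continuous and increasing, and $\phi(b)=a_1$. Let $J(s)=\ell'(\phi(s)-s)-\ell'(a_0-s)>0$. Define a density $g$ of switching types on $[b,1]$ and a floor distribution $G$ on $\R$ by
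\[
J(t)g(t)=\bigl(\lambda(t)-G(t)\bigr)_+,\qquad
G(t)=\int_b^1\mathbf 1\{\phi(s)\le t\}\,g(s)\,ds.
\]
Since $G(t)$ involves $g$ only below $t-(a_1-b)$, these equations determine continuous functions $g$ and $G$ in finitely many steps. Let $q=\int_b^1g$, and define
\[
H(t)=\begin{cases}0,&t<b,\\ \bigl(G(t)-\lambda(t)\bigr)_+,&b\le t<1,\\ G(t),&t\ge1.\end{cases}
\]
By the claim, $H$ is nondecreasing and $H\le G$. Both have total mass $q$. Matching their quantiles gives a measure of mass $q$ on pairs $\underline a\le\bar a$ with marginals $G$ and $H$. Let $\Psi$ place this measure on the sets $\{a_0\}\cup[\underline a,\bar a]$ and weight $1-q$ on $\{a_0\}$. Until we verify $q<1$, we treat $\Psi$ as a signed measure of total mass one.

\emph{Matching the target.} Let $w_D(t)=\min_{a\in D}\ell(a-t)$ and $w=\int w_D\,d\Psi$. For a set with floor $\phi(s)$, the derivative $w_D'$ is continuous except for a jump of $-J(s)$ at $s$. In the sense of distributions,
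\[
\cQ w_D=\mathbf 1_{[\underline a,\bar a)}+J(s)\delta_s,\qquad \cQ w_{\{a_0\}}=0.
\]
Therefore $\cQ w=G-H+Jg\mathbf 1_{[b,1]}=\lambda\mathbf 1_{[b,1]}$. In particular, $w$ is continuously differentiable. It equals $\ell(a_0-t)$ for $t\le b$, so it has the same value and slope as $w^*$ at $b$. Uniqueness for linear differential equations gives $w=w^*$ on $[b,1]$. Because switching types are atomless,
\begin{equation}\label{eq:slope}
w'(t)=-\int\ell'\bigl(a_D(t)-t\bigr)\,d\Psi(D)\quad\text{for every }t.
\end{equation}

\emph{Total mass.} The function $\lambda-G$ is strictly decreasing and positive at $b$. Let $c\in(b,1]$ be its zero, or $c=1$ if it has none. Almost every switching type is below $c$, and almost every ceiling is at least $c$. Thus $a_D(c)\ge c$ for almost every set other than $\{a_0\}$. By \eqref{eq:slope},
\[
0<w^{*\prime}(c)\le-(1-q)\,\ell'(a_0-c).
\]
Since $a_0<c$, we obtain $q<1$.

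\emph{Regret.} By \eqref{eq:add} and \eqref{eq:slope}, regret on $[b,1]$ is $\ell(b)+Aw^*-Bw^{*\prime}=V$. Since $H=G$ on $[1,\infty)$, almost every interval has $\bar a\le1$ or $\underline a=\bar a$. Almost every switch occurs below $1$. All types $t\ge1$ therefore choose the same action. Regret on $[1,1+b]$ is then convex, with endpoint values $V$ and $w(1)=V$, so it is at most $V$.
\end{proof}

\section{Appendix: Necessity}\label{app:nec}

Sections~\ref{app:hard} and~\ref{app:rich} use only the standing assumptions on $\ell$, except where regularity is mentioned. Put $V=V_D$, which is positive by \eqref{eq:positive}, and fix an optimal rule from Lemma~\ref{lem:exist}.

\subsection{A minimal set of worst-case types}\label{app:hard}

A \emph{menu} is a nonempty weakly compact set $\cA$ of lotteries supported in a common bounded interval. Let $R_\cA(t)$ be the largest regret among the best responses of type $t$ in $\cA$. This function is bounded and upper semicontinuous. For $0<\varepsilon<1$, the menu $(1-\varepsilon)\cA+\varepsilon\cB$ of all mixtures has regret $(1-\varepsilon)R_\cA+\varepsilon R_\cB$, since the agent chooses the two components separately.

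Let $a^-(t)$ and $a^+(t)$ be the lowest and highest best responses of type $t$ in the random set $D$, with the convention $a^+(1+b)=a^-(1+b)$. Denote their laws by $M_t^\pm$, and let $w(t)=L(M_t^\pm,t)$. Both $a^\pm(s)$ converge to $a^-(t)$ as $s\uparrow t$ and to $a^+(t)$ as $s\downarrow t$. Hence $\cA^*=\{M_t^\pm:t\in T\}$ is a menu and $L(M_t^\pm,t-b)\le V$.

If $M_s^\pm$ is a best response of type $t$ in $\cA^*$, then almost surely $a^\pm(s)$ is a best response of $t$ in $D$ and is at most $a^+(t)$. By \eqref{eq:sc}, in that case
\begin{equation}\label{eq:tie}
L(M_s^\pm,t-b)\le L(M_t^+,t-b),\quad\text{strictly unless }a^\pm(s)=a^+(t)\text{ a.s.}
\end{equation}
In particular, $R_{\cA^*}(t)=L(M_t^+,t-b)\le V$.

Call a compact set $K\subseteq T$ \emph{hard} if no menu has regret below $V$ at every point of $K$. If $V_D=V^*$, then $T$ is hard. Otherwise some menu would have maximal regret below $V$, and a Borel selection of best responses would be a mechanism showing $V^*<V$. \emph{For the rest of this appendix, assume that $T$ is hard.} We use $V_D=V^*$ in no other way, which justifies the claim about bounded actions and tie-breaking after Theorem~\ref{thm:main}.

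The sets $\{R_\cA<V\}$ are relatively open, so by compactness the intersection of a chain of hard sets is hard. By Zorn's lemma there is a minimal hard set $K$. It is nonempty.

\begin{lem}\label{lem:tight}
If a menu satisfies $R_\cA\le V$ on $K$, then $R_\cA=V$ on $K$.
\end{lem}

\begin{proof}
Otherwise $K'=\{t\in K:R_\cA(t)\ge V-\eta\}$ is a proper compact subset of $K$ for some $\eta>0$. By minimality, some menu $\cB$ has $R_\cB<V$ on $K'$. For small $\varepsilon$, the menu $(1-\varepsilon)\cA+\varepsilon\cB$ has regret below $V$ on all of $K$, a contradiction.
\end{proof}

\begin{lem}\label{lem:interval}
We have $V<\ell(b)$, and $K$ contains a nondegenerate interval.
\end{lem}

\begin{proof}
Let $\bar t=\max K$. The menu of sure actions in $[0,\bar t-b]$ has regret at most $\ell(b)$ on $K$ and zero at $\bar t$. By Lemma~\ref{lem:tight}, $V<\ell(b)$ and $K$ is not a singleton. If $K$ is connected, we are done. Otherwise, consider any $t_1<t_2$ in $K$ with $K\cap(t_1,t_2)=\varnothing$.

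\emph{Step 1: $a^+(t_1)=a^+(t_2)$ almost surely.} Suppose not. Let $K_1=K\cap[b,t_1]$ and $K_2=K\cap[t_2,1+b]$, and consider the menus
\[
\cA_1=\{M_s^\pm:s\le t_1\},\qquad
\cA_2=\{M_{t_2}^+\}\cup\{M_s^\pm:s>t_2\}.
\]
By minimality, some $\cB$ has $R_\cB<V$ on $K_1$. Offer $\cA=\bigl((1-\varepsilon)\cA_1+\varepsilon\cB\bigr)\cup\cA_2$.

Take $t\in K_1$. The action underlying any $\nu\in\cA_2$ exceeds $a^+(t)$ with positive probability, so $L(\nu,t)>w(t)$. By compactness, the difference is bounded away from zero on $\cA_2\times K_1$. For small $\varepsilon$, all these types choose from the mixed part of $\cA$. As $M_t^+\in\cA_1$, we get $R_\cA(t)\le(1-\varepsilon)V+\varepsilon R_\cB(t)<V$.

Take $t\in K_2$. Since $M_t^+\in\cA_2$, a best response costs him at most $w(t)$. If it lies in $\cA_2$, regret is at most $V$ by \eqref{eq:tie}. The strict part of \eqref{eq:tie} shows that each $\nu\in\cA_1$ with $L(\nu,t)=w(t)$ has $L(\nu,t-b)<V$. By compactness there is $\eta>0$ such that, on $\cA_1\times K_2$,
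\[
L(\nu,t)\le w(t)+\eta\quad\Longrightarrow\quad L(\nu,t-b)\le V-\eta.
\]
For small $\varepsilon$, a best response in the mixed part therefore has regret below $V$. Thus $R_\cA\le V$ on $K$, strictly on $K_1$, contradicting Lemma~\ref{lem:tight}.

\emph{Step 2: $t_2=1+b$.} Let $\nu=M_{t_1}^+=M_{t_2}^+$. Lemma~\ref{lem:tight}, applied to $\cA^*$, gives $L(\nu,t_1-b)=L(\nu,t_2-b)=V$. By strict convexity,
\begin{equation}\label{eq:outside}
L(\nu,t-b)>V\quad\text{for }t\notin[t_1,t_2].
\end{equation}
If $t_2<1+b$, take $t\in T$ with $t_2<t\le t_2+b$. The principal's ideal action $t-b$ is at most $t_2$, so she weakly prefers $a^+(t_2)$ to $a^+(t)$. Hence $L(M_t^+,t-b)\ge L(\nu,t-b)>V$, a contradiction.

\emph{Step 3: $K\ne\{t_1,1+b\}$.} By Step 2, $K\cap[b,t_1]$ is connected, so this is the only case left to exclude. Suppose it holds, and let $m$ be the mean of $\nu$. Unless $\nu=\delta_m$, Jensen's inequality shows that the sure action $m$ has regret below $V$ on $K$. Hence $\nu=\delta_m$ and $\ell(m-t_1+b)=\ell(m-1)=V$. It follows that $m<1$, and $V<\ell(b)$ gives $m<t_1$.

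If $t_1>b$, types slightly below $t_1$ also choose $m$ almost surely, contrary to \eqref{eq:outside}. Thus $t_1=b<1$. Let $z>1$ solve $\ell(z-1)=V$, so that type $1$ is indifferent between $m$ and $z$. Type $b$ strictly prefers $m$, and type $1+b$ strictly prefers $z$. The same is true with $z$ replaced by a slightly smaller $z'$. The menu $\{\delta_m,\delta_{z'}\}$ has regret $V$ at $b$ and below $V$ at $1+b$, contradicting Lemma~\ref{lem:tight}.
\end{proof}

\subsection{Consequences of constant regret}\label{app:rich}

Fix a nonempty open interval $I\subset K$. On $I$ we have $L(M_t^+,t-b)=V$ by Lemma~\ref{lem:tight}, and $L(M_t^-,t-b)=V$ by taking left limits. By \eqref{eq:tie}, each fixed $t\in I$ has a unique best response almost surely. Write $a(t)=a^+(t)$, with law $M_t$ and mean $\mu(t)$. The map $t\mapsto M_t$ is weakly continuous on $I$. The slack in the incentive constraints is the continuous function
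\[
S(s,t)=L(M_s,t)-w(t),\qquad s\in I,\ t\in T.
\]

\begin{lem}[Strict incentives]\label{lem:slack}
For $s\in I$, we have $\E\,\ell'(a(s)-s+b)>0$, and $S(s,t)>0$ for $t\ne s$. No $M_r^\pm$ with $r\ne s$ is a best response of type $s$ in $\cA^*$. If $\ell$ is regular and $N\subset I$ is compact, then $S(s,t)\ge\kappa(t-s)^2$ on $N\times T$ for some $\kappa>0$.
\end{lem}

\begin{proof}
For $s,t\in I$ with $s<t\le s+b$, constant regret gives
\begin{equation}\label{eq:balance}
L(M_t,t-b)-L(M_s,t-b)=L(M_s,s-b)-L(M_s,t-b).
\end{equation}
The left side is nonnegative because $t-b\le s$. It is at most $C(\mu(t)-\mu(s))$, where $C$ is a Lipschitz constant of $\ell$ on the relevant bounded range. Nonnegativity of the right side and strict convexity give $\partial_yL(M_s,y)<0$ at $y=s-b$, which is the first claim.

This derivative is jointly continuous in $(s,y)$. Hence, locally, the right side of \eqref{eq:balance} is at least a positive multiple of $t-s$. The difference quotients of $\mu$ are therefore bounded below by a positive constant on each compact subinterval of $I$.

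If two distinct types share a best response in $D$, all types strictly between them choose it. When one of the two is in $I$, this cannot happen almost surely, because $\mu$ is strictly increasing. This proves the next two claims.

Finally, the envelope formula for each realized set gives
\[
S(s,t)=\int_s^t\E\bigl[\ell'(a^+(x)-x)-\ell'(a(s)-x)\bigr]\,dx.
\]
If $\ell''\ge\kappa_0>0$ on the relevant range, this is at least $\kappa_0\int_s^t(\E a^+(x)-\mu(s))\,dx$, for either order of $s$ and $t$. The bound on the difference quotients of $\mu$ gives the last claim when $|t-s|$ is small. Positivity and compactness give it for the remaining pairs.
\end{proof}

\begin{lem}[Infinitely many actions]\label{lem:rich}
There are a nondegenerate compact interval $N\subset I$ and a positive measure $\pi$ with infinite support such that $\pi\le M_s$ for all $s\in N$.
\end{lem}

\begin{proof}
For each such interval $N$, let $\pi_N$ be the subprobability law of the chosen action on the event that $a(\cdot)$ is constant on $N$. Then $\pi_N\le M_s$ for $s\in N$. Suppose every $\pi_N$ has finite support. Let $Z$ be the countable union of the supports over intervals with rational endpoints. Almost surely, every action chosen throughout a nondegenerate subinterval of $I$ lies in $Z$.

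If $a(\cdot)$ jumps at $t\in I$ from $x$ to $z$, then $x<t<z$. Types just below $t$ choose $x$ and types just above choose $z$, so $x,z\in Z$. By \eqref{eq:sc}, the pair $(x,z)$ determines $t$. Jumps are thus confined to a fixed countable set of types, at each of which a jump has probability zero. So $a(\cdot)$ is almost surely continuous on $I$.

If $a(t)\ne t$, then $t\notin D$ and nearby types choose among at most two actions. A continuous $a(\cdot)$ is therefore locally constant there. It follows that if $a(t)>t$, all lower types in $I$ choose $a(t)$, and if $a(t)<t$, all higher types in $I$ do.

Take three disjoint intervals $N_1<N_2<N_3$ in $I$, and let $Z_0$ be the finite union of the supports of $\pi_{N_1}$ and $\pi_{N_3}$. Almost surely, $a(t)\in\{t\}\cup Z_0$ for all $t\in N_2$. On an interval $N\subset N_2$ disjoint from $Z_0$, continuity makes $a(\cdot)$ either the identity or a constant. Hence
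\[
V=\bigl(1-\pi_N(\R)\bigr)\ell(b)+L(\pi_N,t-b)\qquad\text{for all }t\in N.
\]
Strict convexity forces $\pi_N=0$. Then $V=\ell(b)$, contradicting Lemma~\ref{lem:interval}.
\end{proof}

A \emph{perturbation} on a nondegenerate compact interval $N\subset I$ is a weakly continuous family $(\sigma_s)_{s\in N}$ of finite signed measures, supported in a common bounded interval, such that for all small $\varepsilon>0$ every $M_s+\varepsilon\sigma_s$ is a lottery.

\begin{lem}[No improvement]\label{lem:none}
There is no perturbation and constant $C>0$ such that, for all $s\in N$ and $t\in T$,
\[
L(\sigma_s,s)=0,\qquad L(\sigma_s,s-b)<0,\qquad L(\sigma_s,t)\ge-C\,S(s,t).
\]
\end{lem}

\begin{proof}
Otherwise take a small $\varepsilon\le1/(2C)$ and offer the menu
\[
\{M_r^\pm:r\in T\setminus\operatorname{int}N\}\cup\{M_s+\varepsilon\sigma_s:s\in N\}.
\]
The new lottery indexed by $s$ costs type $t$ at least $w(t)+S(s,t)/2$, and costs type $s$ exactly $w(s)$. Each type's minimal loss is thus still $w(t)$. By Lemma~\ref{lem:slack}, a new lottery is a best response only for its own type, and types in $\operatorname{int}N$ have no other best response. Regret is at most $V$ on $T$ and below $V$ on $\operatorname{int}N\subset K$, contradicting Lemma~\ref{lem:tight}.
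\end{proof}

We build perturbations by \emph{prescribing moments}. Take $N$ and $\pi$ from Lemma~\ref{lem:rich}. Suppose $f_1,\dots,f_n$ are analytic and linearly independent on an open interval containing $a-s$ for all $a\in\operatorname{supp}\pi$ and $s\in N$. The support of $\pi$ has an accumulation point, so the functions $f_i(\cdot-s)$ are independent in $L^2(\pi)$. Their Gram matrix is invertible and continuous in $s$. For any continuous targets $m_i(s)$, there is thus a linear combination $h_s$ of these functions, jointly continuous in $(s,a)$, with
\[
\int f_i(a-s)h_s(a)\,d\pi(a)=m_i(s),\qquad i=1,\dots,n.
\]
If $f_1=1$ and $m_1=0$, then $h_s\pi$ is a perturbation, because $h_s$ is uniformly bounded on the support of $\pi\le M_s$.

\subsection{The functional equation}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
The functions $1,\ell,\ell'$ are linearly independent, since $\ell(0)=\ell'(0)=0<\ell''(0)$. If \eqref{eq:id} fails for all constants, then $1,\ell,\ell',\ell(\cdot+b)$ are independent. Prescribe the moments $(0,0,0,-1)$ and let $\sigma_s=h_s\pi$. Then $L(\sigma_s,s-b)=-1$. The function $L(\sigma_s,\cdot)$ and its derivative vanish at $s$, and its second derivative is bounded on $T$ uniformly in $s$. Thus $|L(\sigma_s,t)|\le C(t-s)^2\le(C/\kappa)S(s,t)$ by Lemma~\ref{lem:slack}. This contradicts Lemma~\ref{lem:none}.
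\end{proof}

The next proof uses Bernstein's theorem \citep[Section~XIII.4]{feller1971}: a smooth function $f$ on $(0,\infty)$ with $(-1)^nf^{(n)}\ge0$ for all $n\ge0$ is the Laplace transform of a unique positive measure on $[0,\infty)$.

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Differentiating \eqref{eq:id} at zero gives $c_2=\ell'(b)/\ell''(0)>0$. Differentiating it twice shows that the positive function $u(x)=e^{c_1x/c_2}\ell''(x)$ satisfies
\[
u'(x)=c_2^{-1}e^{-c_1b/c_2}\,u(x+b).
\]
By induction, all derivatives of $u$ are positive on $\R$. Apply Bernstein's theorem to $y\mapsto u(x_0-y)$. This represents $u$ on $(-\infty,x_0)$ as a positive mixture of exponentials $e^{rx}$, and by uniqueness the mixing measure does not depend on $x_0$. Shifting the exponents, we obtain a positive measure $\rho$ with $\ell''(x)=\int e^{rx}\,d\rho(r)$ for all $x\in\R$.

Let $\chi(r)=e^{rb}-c_1-c_2r$. The twice differentiated identity says that $\int\chi(r)e^{rx}\,d\rho(r)=0$ for all $x$. By uniqueness of Laplace transforms, $\rho$ is concentrated on the real zeros of $\chi$. Since $\chi''>0$, there are at most two, counted with multiplicity. Hence $\ell'$ is an affine function $d_0+d_1x$ plus a combination of the exponentials $e^{rx}$ with $r\ne0$ and $\chi(r)=0$.

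Both $\ell'$ and these exponentials solve $f(x+b)=c_1f(x)+c_2f'(x)$, so the affine part does too. This means
\[
d_1\chi(0)=0,\qquad d_0\chi(0)+d_1\chi'(0)=0.
\]
If $d_1\ne0$, zero is a double root, there are no others, and $\ell'(x)=d_1x$. If $d_1=0$, then $d_0=0$ or $\chi(0)=0$, so $\ell'$ is a combination of exponentials at the roots of $\chi$. As $\ell'(0)=0<\ell''(0)$, it is a positive multiple of $e^{r_1x}-e^{r_2x}$ with $r_1>r_2$. If $r_2>0$ or $r_1<0$, then $\ell'$ tends to zero at $-\infty$ or at $+\infty$. This is impossible for a strictly increasing function that vanishes at zero. Thus $r_1\ge0\ge r_2$.
\end{proof}

\section{Appendix: Power Losses}

\begin{proof}[Proof of Theorem~\ref{thm:power}(i)]
The case $p=2$ is covered by Proposition~\ref{prop:suff}. Suppose $p\ne2$ and $V_D=V^*$, and take $N$ and $\pi$ from Lemma~\ref{lem:rich}. Choose an accumulation point $a^*$ of $\operatorname{supp}\pi$ and $s_0\in\operatorname{int}N$ with $a^*-s_0\notin\{-b,0\}$. Restrict $\pi$ to a small neighborhood of $a^*$ and shrink $N$ around $s_0$. Then all differences $a-s$ lie in a compact subset of one of the intervals $(-\infty,-b)$, $(-b,0)$, $(0,\infty)$. Call that interval $U$.

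It suffices to find a perturbation with $L(\sigma_s,s-b)<0$ under which $1,\ell,\ell',\ell''$, evaluated at $a-s$, have moments $(0,0,0,\eta)$ for some $\eta>0$. In each construction below, $\partial_t^2L(\sigma_s,t)$ is jointly continuous near $t=s$. Hence $L(\sigma_s,t)\ge0$ for $|t-s|\le d$ and some $d>0$. For $|t-s|\ge d$, the slack $S$ is bounded away from zero. Such a perturbation therefore contradicts Lemma~\ref{lem:none}.

On $U$, the functions $1,\ell,\ell',\ell''$ are nonzero multiples of distinct powers of $|x|$, so they are independent. Suppose $\ell(\cdot+b)$ lies in their span. Differentiation gives $|x+b|^{p-1}=|x|^{p-3}Q(x)$ on $U$ for a polynomial $Q$ of degree at most two. Taking logarithmic derivatives yields the identity of rational functions
\[
\frac{p-1}{x+b}=\frac{p-3}{x}+\frac{Q'(x)}{Q(x)}.
\]
Comparing residues at $-b$ gives $p-1\in\{0,1,2\}$, so $p=3$. For $p\ne3$, the five functions are therefore independent, and we prescribe the moments $(0,0,0,1,-1)$.

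Now let $p=3$, so that $\ell$ is twice continuously differentiable. If $U=(-b,0)$, then $\ell(x+b)=b^3-\ell(x)-b\ell'(x)-\frac{b^2}2\ell''(x)$ on $U$. Prescribing $(0,0,0,1)$ gives $L(\sigma_s,s-b)=-b^2/2$. For the other two intervals, consider
\[
\xi(x)=\ell(x+b)-\ell(x)-b\ell'(x)-\tfrac{b^2}2\ell''(x)=
\begin{cases}-b^3,&x\le-b,\\2(x+b)^3-b^3,&-b<x<0,\\b^3,&x\ge0,\end{cases}
\]
which is constant on $U$. Let $\sigma_s=\delta_{s-2b}-M_s+h_s\pi$, with $h_s$ chosen so that $\sigma_s$ has moments $(0,0,0,\eta)$. This is a perturbation, and $h_s\pi$ has total mass zero. Hence
\[
L(\sigma_s,s-b)=\tfrac{b^2}2\eta-\E\bigl[\xi(a(s)-s)+b^3\bigr].
\]
By Lemma~\ref{lem:slack}, $a(s)>s-b$ with positive probability. The expectation is thus positive, and it is continuous in $s$. A small $\eta$ makes the expression negative throughout $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}(ii) and (iii)]
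Let $X$ be feasible in the definition of $\gamma_p$, and assign the action $s+bX$ to report $s$. The loss of type $t$ is convex in $s$ with derivative zero at $s=t$, so the mechanism is incentive compatible. Its regret is $b^p\,\E|X+1|^p$. With Proposition~\ref{prop:bounds}, and since $X=0$ is feasible, we obtain
\begin{equation}\label{eq:upper}
2^{-p}b^p\le V^*\le\gamma_pb^p\le b^p.
\end{equation}

For a matching lower bound, consider $z\mapsto\inf\{\E\ell(X+1):\E\ell'(X)=z\}$, with $X$ finitely supported. This function is convex and finite on $\R$. A subgradient $\zeta$ at zero satisfies
\begin{equation}\label{eq:dual}
\ell(x+1)\ge\gamma_p+\zeta\ell'(x)\qquad\text{for all }x.
\end{equation}
By homogeneity, $\ell(x+b)\ge\gamma_pb^p+\zeta b\,\ell'(x)$. Take an incentive-compatible mechanism with worst-case regret at most $b^p$. Its lotteries have uniformly bounded $p$th moments, so $w$ is Lipschitz and $w'(t)=-\int\ell'(a-t)\,dM_t(a)$ almost everywhere. Minkowski's inequality gives $0\le w\le(2b)^p$. Therefore
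\[
\sup_tR(M,t)\ge\int_TR(M,t)\,dt\ge\gamma_pb^p-\zeta b\bigl(w(1+b)-w(b)\bigr)\ge\bigl(\gamma_p-2^p|\zeta|b\bigr)b^p.
\]
Thus $V^*/b^p\to\gamma_p$ as $b\to0$, while $V_D/b^p\to1$ by Proposition~\ref{prop:bounds}.

If $\gamma_p=1$, then \eqref{eq:dual} requires $x+O(x^2)\ge\zeta|x|^{p-1}\operatorname{sgn}x$ near zero. When $p>2$ or $\zeta=0$, this fails for small negative $x$. When $p<2$ and $\zeta\ne0$, it fails for small $x$ with the sign of $\zeta$. Hence $\gamma_p<1$ for $p\ne2$.

For $p=4$, the identity
\[
(x+1)^4=2\sqrt3-3+(6+2\sqrt3)x^3+\bigl(x^2-(1+\sqrt3)x+1-\sqrt3\bigr)^2
\]
gives $\gamma_4\ge2\sqrt3-3$. The quadratic inside the square has roots of opposite signs. Some lottery on these roots has $\E X^3=0$ and attains the bound. This proves (ii).

For (iii), let $X$ take the values $-1/2$ and $p-1$, with probabilities such that $\E\ell'(X)=0$. The second value has probability at most $2^{1-p}/(p-1)^{p-1}$. Hence
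\[
\gamma_p\le2^{-p}+\frac{2^{1-p}p^p}{(p-1)^{p-1}}\le2^{-p}(1+2ep).
\]
Both bounds now follow from \eqref{eq:upper} and $(1-2b)b^p\le V_D\le b^p$.
\end{proof}

\end{document}
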